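# EXACT RISK AND REGRET EXPONENTS FOR NEURAL NET POSTERIORS WITH INDEPENDENT NEURONS

Claude

*Autonomous unpublished manuscript*

Classification AMS 2020: 62C10, 62C20, 62G08, 62M45, 68Q32, 68T07

Keywords: Neural Networks, Posterior Distributions, Minimax Rates, Resolvability, Online Learning, Multilevel Approximation

**Abstract:** Barron and McDonald [1] study posteriors for single hidden-layer nets with independent $\ell_1$-bounded inner weights and outer weights $\pm V/K$. Their bounds are the powers $1/3$ and $1/4$ of $(\log d)/N$, while the minimax power is $1/2$. We ask what such a posterior can achieve with the best width, the best prior on inner weights, and unlimited computation.

For the squared rectified linear unit, the exact powers are $2/5$ for statistical risk and $1/3$ for arbitrary-sequence regret. The obstacle is the evenness of the outer weights. If they are instead drawn at scale $1/K$ from a density proportional to $\exp\{-|z|^p\}$, the best Kullback risk has power $2p/(5p-1)$. Thus Gaussian outer weights give $4/9$. Laplace outer weights, with an explicit prior on inner weights, give the minimax $1/2$.

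**Function Model:** Inputs $x$ lie in $[-1,1]^d$, with $x_1=-1$. The activation has $|\psi|\le1$, $|\psi'|\le 1$ and a 1-Lipschitz derivative on $[-1,1]$. Upper bounds hold for every such $\psi$. Lower bounds are for $\psi(z)=\frac12z_+^2$.

We scale so that $V=1$. The target class $\mathcal F$ consists of the functions $g(x)=E[s\,\psi(w\cdot x)]$, where $(s,w)$ has any distribution with $s=\pm1$ and $\|w\|_1\le1$. A net with parameter $\theta=(K,c,w)$ is
$$f_\theta(x)=\sum_{k=1}^Kc_k\psi(w_k\cdot x),\qquad \|w_k\|_1\le1 .$$

**Data Model:** In the *normal model*, the pairs $(x_t,y_t)$, $t\le N$, are independent, with $x_t\sim P_X$ and $y_t|x_t\sim\text{Normal}(g(x_t),\sigma^2)$ for some $g\in\mathcal F$. Norms and inner products are those of $L_2(P_X)$. In the *sequence model*, the data are arbitrary with $|y_t|\le1$, and $g\in\mathcal F$ is a comparator.

Put $\delta=(\log d)/N$. Throughout, $d\ge N^2$ and $\delta$ is below a sufficiently small constant. That constant, and the positive constants $c,C$, depend only on the fixed parameters named in each statement.

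**Priors:** The width $K$ has any distribution. Given $K$, the $w_k$ are independent with a common law $\nu$ on the $\ell_1$ ball. Both $\nu$ and the law of $K$ may depend on $N$ and $d$. If $K$ is random, the same $\nu$ serves all its values. We consider two kinds of outer weights.

- In an *even prior*, $c$ has any conditional distribution given $(K,w)$ with $|c_k|\le A/K$. Here $A\ge1$ is fixed.
- In a *$p$-exponential prior*, $c_k=\zeta_k/K$. The $\zeta_k$ are independent of each other and of the inner weights, with density proportional to $\exp\{-|z/a|^p\}$. Here $a>0$ and $1\le p<\infty$ are fixed.

The continuous and discretized priors of [1] are both even. Let $S_{1,M}^d$ be the points of the $\ell_1$ ball whose coordinates are multiples of $1/M$. There are at most $(2d+1)^M$ of them. The *lattice prior* fixes $K$, makes $\nu$ uniform on $S^d_{1,M}$, and takes $c_k=\pm1/K$ with independent fair signs.

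**Posterior, Regret and Risk:** Let $\ell(f)=\frac12\sum_{t\le N}(y_t-f(x_t))^2$. For a gain $\beta>0$, write $E_n$ and $Var_n$ for moments under the posterior proportional to $\exp\{-\frac\beta2\sum_{t\le n}(y_t-f_\theta(x_t))^2\}P_0(d\theta)$. The posterior mean is $\hat f_t=E_{t-1}f_\theta$. Put $L_t=\frac12(y_t-f_\theta(x_t))^2$. The regrets $R^{square}$, $R^{rand}$ and $R^{\log}$ of [1] are the respective time averages of
$$\tfrac12(y_t-\hat f_t(x_t))^2,\qquad E_{t-1}L_t,\qquad-\tfrac1\beta\log E_{t-1}e^{-\beta L_t},$$
each with $\ell(g)/N$ subtracted. The last one telescopes to
$$R^{\log}=-\frac1{\beta N}\log\int e^{-\beta(\ell(f_\theta)-\ell(g))}P_0(d\theta).\tag{1}$$

In the normal model we take $\beta=1/\sigma^2$. The expected regrets are then time-averaged risks:

- $\beta ER^{\log}$ is the *Kullback risk* of the predictive densities.
- $2ER^{square}=\frac1N\sum_tE\|\hat f_t-g\|^2$ is the mean square risk of the posterior mean.
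- $2ER^{rand}$ is the mean square risk of a posterior draw.

**Theorem 1:** *Even Outer Weights.* Fix $A$, and fix $\sigma$ in (a) and $\beta$ in (b).

(a) In the normal model, for every even prior there are $g\in\mathcal F$ and $P_X$ for which all three expected regrets are at least $c\,\delta^{2/5}$. For the lattice prior with $K=M^2\asymp\delta^{-2/5}$, all three are at most $C\delta^{2/5}$, for every $g$ and $P_X$.

(b) In the sequence model, for every even prior, each of the three regrets is at least $c\,\delta^{1/3}$ for some sequence and some $g\in\mathcal F$. For the lattice prior with $K=M\asymp\delta^{-1/3}$, one always has $R^{\log}\le C\delta^{1/3}$. The same bound holds for $R^{square}$ if $\beta\le1/4$.

**Theorem 2:** *Random Outer Weights.* Fix $p$, $a$ and $\sigma$, and put $\rho=2p/(5p-1)$.

(a) Some $p$-exponential prior has Kullback risk at most $C\delta^\rho$ for every $g\in\mathcal F$ and $P_X$.

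(b) For each $\epsilon>0$, every $p$-exponential prior has worst-case Kullback risk at least $c\,N^{-\rho-\epsilon}$.

(c) For $p=1$ and any fixed $\beta$, some such prior has $R^{\log}\le C\delta^{1/2}$ in the sequence model. If $\beta\le1/4$, the posterior mean of $f_\theta$ clipped to $[-1,1]$ has squared error regret at most $C\delta^{1/2}$.

So when $\log d=N^{o(1)}$, the best attainable powers of $1/N$ in the Kullback risk are these.

| Outer weights at scale $1/K$ | bounded | Gaussian | Laplace |
|---|---|---|---|
| Power | $2/5$ | $4/9$ | $1/2$ |

The lower bounds use a target with two parts. One part cannot be fitted unless $K$ is large, which makes the outer weights small. The other part is a single neuron with many active inputs. With small outer weights, many neurons must find those inputs, and the prior charges each one separately. Heavier tails let a few neurons do this job.

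**Three Standard Bounds:** Restricting (1) to a set $\Theta$ and applying Jensen's inequality gives the resolvability bound of [1],
$$R^{\log}\le\frac1N\int(\ell(f_\theta)-\ell(g))P_0(d\theta|\Theta)+\frac1{\beta N}\log\frac1{P_0(\Theta)}.\tag{2}$$

For $|y|\le1$ and $\beta\le1/4$, the function $e^{-\beta(y-z)^2/2}$ is concave in $z\in[-1,1]$. Also, clipping $z$ to this interval cannot increase $(y-z)^2$. Hence, as in [5], the posterior mean of the clipped net has squared error regret at most $R^{\log}$. No clipping occurs under the lattice prior. This reduces the claims for $\beta\le1/4$ to those for $R^{\log}$.

Finally, let $\Phi(z,x,y)$ vanish at $z=0$ and be $\Lambda(x,y)$-Lipschitz in $z\in[-2A,2A]$. For independent, identically distributed data,
$$E\sup_{f\in2A\mathcal F}\Big|\frac1n\sum_{t\le n}\Phi(f(x_t),x_t,y_t)-E\Phi(f(x),x,y)\Big|\le CA\sqrt{\frac{E\Lambda^2\,\log d}{n}}.\tag{3}$$
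This is the usual Rademacher bound. After symmetrization, the contraction inequality [6] removes $\Phi$. One passes from the convex hull to single neurons and contracts again to remove $\psi$. A maximum over $2d$ signed coordinates remains.

**Comparing the Regrets:** The comparison of regrets in [1] has an error of order $\beta$, which does not vanish at fixed gain. For noisy data it can be replaced by $\delta^{1/2}$.

**Lemma 1:** *The Expected Regrets Agree.* Let $y_t=\mu(x_t)+e_t$ with $|\mu|\le1$ and $x_t$ independent from $P_X$. Let the errors be independent of each other and of the inputs, and either all Normal$(0,\sigma^2)$ or all uniform on $[-\frac12,\frac12]$. For any fixed $\beta$ and any prior with $f_\theta\in A\mathcal F$, the three expected regrets differ by at most $C\delta^{1/2}$.

**Proof of Lemma:** Stein's identity [7] gives $E[eF(e)]=E[\tau(e)F'(e)]$, with $\tau=\sigma^2$ in the normal case and $\tau(e)=\frac12(\frac14-e^2)$ in the uniform case. For $t\le n$, the derivative of $E_nf_\theta(x_t)$ in $e_t$ is $\beta\,Var_nf_\theta(x_t)$. Therefore, by (3),
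$$\beta E\sum_{t\le n}\tau(e_t)Var_nf_\theta(x_t)=E\sum_{t\le n}e_tE_nf_\theta(x_t)\le C\sqrt{n\log d}.$$
The variance is the average of $\frac12(f_\theta-f_{\theta'})^2$ over two independent posterior draws, and $f_\theta-f_{\theta'}\in2A\mathcal F$. Applying (3) with $\Phi=\tau(e)z^2$ gives
$$E\int Var_nf_\theta(x)\,P_X(dx)\le C\sqrt{(\log d)/n}.$$
So $v_t=Var_{t-1}f_\theta(x_t)$ satisfies $\frac1N\sum_tEv_t\le C\delta^{1/2}$, using $v_1\le A^2$.

At time $t$, the randomized loss exceeds the squared error loss by $v_t/2$. It exceeds the logarithmic loss by $\frac1\beta\log E_{t-1}e^{-\beta(L_t-E_{t-1}L_t)}$, which lies between $0$ and
$$\tfrac\beta2(|y_t|+A)^2e^{2\beta A(|y_t|+A)}\,v_t .$$
The coefficient of $v_t$ has bounded expectation given $x_t$ and the past. ∎

**Proof of Theorem 1, Upper Bounds:** We use the sampling method of [4] in both layers. Every $w$ in the $\ell_1$ ball is the mean of a distribution on the $2d$ signed coordinate vectors and zero. Call an average of $M$ independent draws from it an *$M$-sample of $w$*. Such a sample $\bar w$ lies in $S_{1,M}^d$. A second-order Taylor expansion gives
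$$|E\psi(\bar w\cdot x)-\psi(w\cdot x)|\le1/(2M).\tag{4}$$

Draw $K$ independent pairs $(s,w)$ from a representation of $g$. Replace each $w$ by an $M$-sample, and average the signed neurons. At each $x$, this random net has bias at most $1/(2M)$ and variance at most $1/K$.

So in the normal model some realization has $\|f_\theta-g\|^2\le1/K+1/(4M^2)$. In the sequence model, where $|y_t-g(x_t)|\le2$, some realization has $(\ell(f_\theta)-\ell(g))/N\le1/K+2/M$. Each realization has prior probability at least $(4d+2)^{-KM}$. In the two models respectively, (2) gives
$$ER^{\log}\le C\Big(\frac1K+\frac1{M^2}+KM\delta\Big),\qquad R^{\log}\le C\Big(\frac1K+\frac1M+KM\delta\Big).$$
Insert the stated $K$ and $M$. Lemma 1 supplies the other two risks in (a). ∎

**A Wide Target:** For the lower bounds, let $x_2,\dots,x_d$ be independent and uniform on $[-1,1]$. The monomials $x^I=\prod_{j\in I}x_j$, for $I\subset\{2,\dots,d\}$, are orthogonal with squared norm $3^{-|I|}$. For distinct $j,l\in I$, integration by parts gives
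$$\langle\psi(w\cdot x),x^I\rangle=w_jw_l\,E\Big[\tfrac{1-x_j^2}2\,\tfrac{1-x_l^2}2\,\psi''(w\cdot x)\,x^{I\setminus\{j,l\}}\Big].\tag{5}$$

Fix $r\ge2$. For even $D$, take disjoint groups $G_1,\dots,G_D$ of $r$ coordinates each from $\{2,\dots,\lfloor d/2\rfloor\}$, and set
$$f_0=\frac bD\sum_{i=1}^Dx^{G_i}.$$
Here $b=b(r)>0$ is chosen so that $f_0\in\frac14\mathcal F$. To see that this is possible, use polarization to write $x^{G_i}$ as a combination of powers $z^r$, where each $z$ is a signed average of the coordinates in $G_i$. Then $z^2=2\psi(z)+2\psi(-z)$, and for $r\ge3$,
$$z^r=4r(r-1)(r-2)\int_0^1u^{r-3}\Big[\psi\big(\tfrac{z-u}2\big)+(-1)^r\psi\big(\tfrac{-z-u}2\big)\Big]du .$$

**A Dense Target:** Let $M$ exceed a sufficiently large constant, with $M^6\le d$. Let $S$ be a set of $M$ coordinates above $\lfloor d/2\rfloor$. Define
$$m(w)=\#\{j\in S:|w_j|>d^{-1/2}\}.$$

**Lemma 2:** *A Test Function for Dense Neurons.* There are absolute constants $\kappa,C_1>0$, a function $h$ with $|h|\le\frac14$, and a signed neuron $\phi\in\mathcal F$, both depending only on $x_S$, such that
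$$\langle\phi,h\rangle\ge\frac\kappa M,\qquad\|\phi\|_{L_6}\le\frac{C_1}M,\qquad|\langle\psi(w\cdot x),h\rangle|\le C_1\frac{m(w)+1}{M^2}\quad\text{for all }\|w\|_1\le1 .$$

**Proof of Lemma:** Put $Q_\lambda=\prod_{j\in S}(1+\mathrm i\lambda x_j/\sqrt M)$, so that $|Q_\lambda|\le e^{\lambda^2/2}$. Set
$$h=\tfrac1{68}\mathrm{Re}(3-4Q_1+Q_2)=\tfrac1{68}\sum_{I\subset S,\ |I|=4,6,\dots}(-1)^{|I|/2}(2^{|I|}-4)M^{-|I|/2}x^I .$$
The terms of degree $0$ and $2$ have cancelled, and $|h|\le\frac14$.

Suppose first that $w$ has only $m$ nonzero entries in $S$. Only sets $I$ within those entries contribute. Group the sets of size $n$ by their two smallest elements and apply (5). The Bessel and Cauchy–Schwarz inequalities give
$$\sum_{|I|=n}|\langle\psi(w\cdot x),x^I\rangle|\le\sum_{j<l}|w_jw_l|\binom m{n-2}^{1/2}\le\frac{m^{(n-2)/2}}{\sqrt{(n-2)!}}.$$
Since $m\le M$, it follows that
$$|\langle\psi(w\cdot x),h\rangle|\le\frac1M\sum_{n\ge4}\frac{2^n(m/M)^{(n-2)/2}}{\sqrt{(n-2)!}}\le\frac{Cm}{M^2}.$$
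For general $w$, delete the entries in $S$ of magnitude at most $d^{-1/2}$. This changes the neuron by at most $Md^{-1/2}\le M^{-2}$, which proves the third claim.

Next let $Z_S=M^{-1/2}\sum_{j\in S}x_j$. We have $\log Q_\lambda=\mathrm i\lambda Z_S+\frac{\lambda^2}{2M}\sum_Sx_j^2+O(M^{-1/2})$. So as $M\to\infty$, the pair $(Z_S,h)$ converges in law to $(Z,h_\infty(Z))$, where $Z\sim\text{Normal}(0,\frac13)$ and
$$68\,h_\infty(z)=3-4e^{1/6}\cos z+e^{2/3}\cos2z .$$
All moments of $Z_S$ are bounded in $M$. Hence $E[h\,\psi(Z_S-u)]\to E[h_\infty(Z)\psi(Z-u)]$ for each $u$. The third derivative of this limit in $u$ is $-h_\infty(u)$ times the density of $Z$, so the limit is nonzero at some $u_0$. With the appropriate sign, take
$$\phi=\pm\frac{\psi(Z_S-u_0)}{4M}=\pm\psi\Big(\frac1{2M}\sum_{j\in S}x_j+\frac{u_0}{2\sqrt M}\,x_1\Big).$$
Its weights have $\ell_1$ norm at most $1$ once $M\ge u_0^2$. ∎

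**The Prior Cost of the Dense Target:** Our target is $g=f_0+\phi/2\in\mathcal F$. Both $h$ and $\phi$ are orthogonal to every $x^{G_i}$. With $\eta=\min\{1,\kappa/(8C_1)\}$, define
$$\Gamma=\Big\{\theta:\sum_k|c_k|(m(w_k)+1)\ge\eta M\Big\}.$$
By Lemma 2, every $\theta\notin\Gamma$ satisfies
$$|\langle f_\theta,h\rangle|\le\frac\kappa{8M},\qquad\langle g-f_\theta,h\rangle\ge\frac{3\kappa}{8M},\qquad|f_\theta|\le M.\tag{6}$$

**Lemma 3:** *The Cost Is Proportional to the Width.* For every $\nu$, the set $S$ can be chosen so that, for all $K$,
$$P_0(\Gamma|K)\le\begin{cases}\exp\{-cKM\log d\}&\text{for an even prior,}\\ \exp\{-cKM^{q}\}&\text{for a $p$-exponential prior with }q=1-1/p>0 .\end{cases}$$

**Proof of Lemma:** Choose $S$ uniformly at random. A fixed $w$ has at most $\sqrt d$ entries exceeding $d^{-1/2}$ in magnitude. Any $n$ given coordinates lie in $S$ with probability at most $(2M/d)^n$. Expanding $(1+d^{1/4})^{m(w)}$ over subsets gives
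$$E_S\,d^{m(w)/4}\le(1+2Md^{-3/4})^{\sqrt d}\le e^2 .$$
So we may fix $S$ with $\int d^{m(w)/4}\nu(dw)\le e^2$.

For an even prior, $\theta\in\Gamma$ implies $\sum_km(w_k)\ge K(\eta M/A-1)$. The $w_k$ are independent, so Markov's inequality gives the first bound.

For the second bound, separate the cases $|\zeta|\le M^{1/p}$ and $|\zeta|>M^{1/p}$. As $m+1\le2M$, this gives
$$M^{-1/p}|\zeta|(m+1)\le m+1+2|\zeta|^p .$$
Thus $E\exp\{c'M^{-1/p}|\zeta_k|(m(w_k)+1)\}\le C$ for a small constant $c'>0$. On $\Gamma$, these $K$ independent exponents sum to at least $c'\eta KM^q$. Markov's inequality finishes the proof, because $M$ is large. ∎

**Proof of Theorem 1, Lower Bounds:** Take $r=2$. By (5) and subadditivity of the square root,
$$\sum_{i}|\langle f_\theta,x^{G_i}\rangle|^{1/2}\le\sum_k|c_k|^{1/2}\le\sqrt{AK}.$$
If $K\le bD/(72A)$, at least half of these inner products are therefore at most $b/(18D)$ in magnitude. For $f_0$ and for $g$ they all equal $b/(9D)$. Bessel's inequality gives
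$$\min\{\|f_\theta-f_0\|^2,\|f_\theta-g\|^2\}\ge c/D\qquad\text{when }K\le bD/(72A).\tag{7}$$
Let $\Theta_0=\Gamma\cap\{K>bD/(72A)\}$. By Lemma 3,
$$P_0(\Theta_0)\le\exp\{-cDM\log d\}.\tag{8}$$

Both parts use independent, identically distributed data. Put $\Delta(\theta)=E[\ell(f_\theta)-\ell(g)]/N$. By (1) and (3),
$$ER^{\log}\ge-\frac1{\beta N}\log\int e^{-\beta N\Delta(\theta)}P_0(d\theta)-C\delta^{1/2}.\tag{9}$$
For the choices below, $M^6\le d$ and the groups fit in the available coordinates, since $d\ge N^2$ and $\delta$ is small.

*Part (a).* Take $M=\lceil\delta^{-1/5}\rceil$ and $D=2M^2$. Here $\Delta=\frac12\|f_\theta-g\|^2\ge0$. Outside $\Theta_0$, either (6) or (7) applies and gives $\Delta\ge c/M^2$. Also $DM\log d\ge N/M^2$. By (8), the integral in (9) is at most $2e^{-cN/M^2}$. Hence $ER^{\log}\ge c\,\delta^{2/5}$.

*Part (b).* Take $M=\lceil\lambda\delta^{-1/3}\rceil$ and $D=2\lfloor\gamma M\rfloor$, with constants $\gamma$ and then $\lambda$ to be chosen. Generate responses
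$$y=f_0(x)+h(x)+e,$$
with $e$ uniform on $[-\frac12,\frac12]$. Then $|y|\le1$. For large $M$,
$$\Delta=\tfrac12\|f_\theta-f_0\|^2-\langle f_\theta,h\rangle+\tfrac12\langle\phi,h\rangle-\tfrac18\|\phi\|^2\ \ge\ \tfrac12\|f_\theta-f_0\|^2-\langle f_\theta,h\rangle+\frac\kappa{4M}.$$
Lemma 2 gives $|\langle f_\theta,h\rangle|\le2AC_1/M$ for all $\theta$. Choose $\gamma$ so small that the bound in (7) is at least $4AC_1/M$. Then (6) and (7) give $\Delta\ge\kappa/(8M)$ outside $\Theta_0$.

On $\Theta_0$ we have $\Delta\ge-2AC_1/M$, while (8) gives $P_0(\Theta_0)\le\exp\{-c\gamma\lambda^3N/M\}$. For $\lambda$ large, the integral in (9) is therefore at most $2e^{-\beta\kappa N/(8M)}$. Hence $ER^{\log}\ge c\,\delta^{1/3}$.

In both parts, Lemma 1 transfers the bound to $ER^{square}$ and $ER^{rand}$. In (b), each regret is at least its expectation on some sequence. ∎

**Proof of Theorem 2(b):** The nets are now unbounded, so we replace (3) by a testing argument.

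Let $p>1$ and $q=1-1/p$, so that $\rho=2/(4+q)$. Fix a large $r$ and set
$$M=\lceil N^{1/(4+q)}\rceil,\qquad D=2M^2,\qquad K_0=D^{1-3/r}.$$
Use $g=f_0+\phi/2$ with $S$ from Lemma 3. Let
$$\Theta_0=\big(\Gamma\cap\{K>K_0\}\big)\cup\Big\{\sum_k|c_k|>N\Big\}.$$
The second event has probability at most $e^{-cN}$ by a Chernoff bound. So $P_0(\Theta_0)\le2\exp\{-cK_0M^q\}$.

Write $P_g$ and $P_\theta$ for the laws of one observation. We will cover the complement of $\Theta_0$ by at most $2^D+1$ sets $\Theta$, each with a statistic $\chi(x,y)$ satisfying
$$|\chi|\le2M,\qquad E_{P_g}\chi^2\le C,\qquad E_{P_g}\chi-E_{P_\theta}\chi\ge c/M\quad\text{for all }\theta\in\Theta.\tag{10}$$

*Nets outside $\Gamma$.* Take $\chi$ to be $h(x)$ times $y$ clipped to $[-2M,2M]$. By (6), clipping changes the means by $o(1/M)$, and (10) follows.

*Narrow nets.* Suppose $K\le K_0$ and $\sum_k|c_k|\le N$. Denote the coordinates of $G_i$ by $x_{i,1},\dots,x_{i,r}$, and call $(x_{i,j})_{i\le D}$ column $j$. Let $U_j$ list the contributions of column $j$ to the $K$ inner products $w_k\cdot x$, each rounded toward zero to a multiple of $N^{-2}$. The entropy of $U_j$ is at most $CK\log N$. Moreover, $\sin f_\theta$ is within $r/N$ of a function $F$, with $|F|\le1$, of $U_1,\dots,U_r$ and the coordinates outside the groups.

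Put $\varepsilon_{i,j}=\|E[x_{i,j}|U_j]\|$. Pinsker's inequality and independence of the coordinates bound these by mutual informations:
$$\sum_i\varepsilon_{i,j}^2\le2\sum_iI(x_{i,j};U_j)\le CK\log N .$$
So there is a set $T$ of $D/2$ indices $i$ with $\sum_j\varepsilon_{i,j}^2\le CK(\log N)/D$. The columns are independent, so for $i\in T$,
$$|\langle F,x^{G_i}\rangle|\le\prod_{j=1}^r\varepsilon_{i,j}\le C(\log N)^{r/2}D^{-3/2}=o(1/D).$$
Let $h_T=D^{-1/2}\sum_{i\in T}x^{G_i}$, which has $\|h_T\|\le1$. Since $D=o(N)$, we obtain $\langle\sin f_\theta,h_T\rangle=o(D^{-1/2})$, uniformly over these nets.

For the target, $\langle g,h_T\rangle=\frac12b\,3^{-r}D^{-1/2}$. Also $\|g\|_{L_6}\le C/M$, by Lemma 2 and because $f_0$ is an average of $D$ independent, bounded, centered terms. Hence $\|\sin g-g\|\le CM^{-3}$, and $\langle\sin g,h_T\rangle\ge c/M$.

Under a regression function $f$, we have $E[\sin y|x]=e^{-\sigma^2/2}\sin f(x)$. Thus $\chi=h_T(x)\sin y$ satisfies (10) for all the narrow nets assigned to $T$. There are at most $2^D$ choices of $T$, which completes the cover.

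*From tests to Kullback risk.* Let $P$ be a mixture of the $P_\theta$ over one set of the cover, and put $H^2=\int(\sqrt{dP}-\sqrt{dP_g})^2$. Using
$$dP-dP_g=(\sqrt{dP}-\sqrt{dP_g})^2+2\sqrt{dP_g}\,(\sqrt{dP}-\sqrt{dP_g})$$
in (10) gives $c/M\le2MH^2+CH$. Hence $H^2\ge c'/M^2$.

We finish with the square-root argument for convex covers, as in [8]. Let $W_n(\Theta)$ be the prior integral over $\Theta$ of the likelihood ratio against $P_g$ for the first $n$ observations. Then $W_n/W_{n-1}$ is the likelihood ratio of a mixture over $\Theta$ determined by the past. Successive conditioning gives $E\sqrt{W_N(\Theta)}\le e^{-cN/M^2}$ for each set of the cover. Jensen's inequality gives $E\sqrt{W_N(\Theta_0)}\le P_0(\Theta_0)^{1/2}$.

Combining (1), Jensen's inequality and subadditivity of the square root,
$$N\beta\,ER^{\log}\ge-2\log\Big[(2^D+1)e^{-cN/M^2}+P_0(\Theta_0)^{1/2}\Big]\ge cK_0M^q .$$
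The last step uses $N/M^2\asymp DM^q$ and $q>0$. The Kullback risk is therefore at least $cM^{-2-6/r}$. Taking $r$ large proves (b) for $p>1$.

For $p=1$, the classical minimax bound [11],[12] suffices. Since $z/2=\psi(\frac{1+z}2)-\psi(\frac{1-z}2)$ on $[-1,1]$, the class $\mathcal F$ contains the linear functions with $k$ coefficients equal to $1/(4k)$. Among them are $e^{ck\log(d/k)}$ functions at mutual squared distances of order $1/k$. Fano's inequality, with $k$ a large multiple of $\delta^{-1/2}$, gives Kullback risk at least $c\,\delta^{1/2}$ for every procedure. ∎

**Multilevel Resolvability:** For the upper bounds, we use many sparse neurons to control variance and a few dense neurons, with large outer weights, to remove bias. The correction terms are the antithetic differences of nested multilevel Monte Carlo [9],[10].

**Proof of Theorem 2(a) and (c):** Let $M=2^J$, and let $K_*$ satisfy $2\le M\le K_*\le d$. Put $q=1-1/p$, $B=K_*M^q$ and $j_0=\lfloor qJ\rfloor$. For $j_0\le j\le J$, set
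$$K_j=\Big\lceil B\,2^{-j}\big(2^{-(j-j_0)/2}+2^{-(J-j)/2}\big)\Big\rceil .$$
The prior has fixed width $K=K_{j_0}+3\sum_{j>j_0}K_j$. Its law $\nu$ picks $j$ uniformly from $\{0,\dots,J\}$ and then a uniform point of $S^d_{1,2^j}$. Summing geometric series gives
$$K\le CK_*,\qquad K_{j_0}\ge K_*,\qquad\sum_j2^jK_j\le CB,\qquad\sum_j\frac{4^{-j}}{K_j}\le\frac C{K_*}.\tag{11}$$

Build a random net as a sum over levels $j$. Level $j$ is the average of $K_j$ independent terms, each using a fresh pair $(s,w)$ from the representation of $g$. At level $j_0$, a term is $s\,\psi(\bar w\cdot x)$, with $\bar w$ a $2^{j_0}$-sample of $w$. At level $j>j_0$, a term is
$$s\Big[\psi\big(\tfrac{u+v}2\cdot x\big)-\tfrac12\psi(u\cdot x)-\tfrac12\psi(v\cdot x)\Big],$$
where $u$ and $v$ are independent $2^{j-1}$-samples of $w$. This net has exactly $K$ neurons.

The expectations telescope to that of a signed neuron with an $M$-sample. By (4), the bias is at most $1/(2M)$. The bracket is at most $((u-v)\cdot x)^2/8$ in magnitude, so its second moment is at most $C4^{-j}$. By (11), the variance of the net is at most $C/K_*$.

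In the normal model, some realization $\theta^*$ therefore has $\|f_{\theta^*}-g\|^2\le C(1/K_*+1/M^2)$. In the sequence model, some realization has $(\ell(f_{\theta^*})-\ell(g))/N\le C(1/K_*+1/M)$.

Let $\Theta$ be the set where $w_k=w_k^*$ and $|\zeta_k-Kc_k^*|\le1/K_*$ for every $k$. On $\Theta$ we have $|f_\theta-f_{\theta^*}|\le1/K_*$, so the same error bounds hold there with a larger $C$. The outer weights at level $j$ have $|c_k^*|\le1/K_j$. Using (11),
$$\log\frac1{P_0(\Theta)}\le C\Big[B\log d+K_*\log K_*+K_*^p\sum_jK_j^{1-p}\Big].$$
For $p=1$, the last term is at most $K_*(J+1)\le CB\log d$. For $p>1$, it is at most $CB$, because $K_j\ge K_*M^{-1/p}2^{(J-j)/2}$. So the whole expression is at most $CB\log d$.

In the two models respectively, (2) now gives
$$ER^{\log}\le C\Big(\frac1{K_*}+\frac1{M^2}+K_*M^q\delta\Big),\qquad R^{\log}\le C\Big(\frac1{K_*}+\frac1M+K_*M^q\delta\Big).$$
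For (a), take $K_*=M^2\asymp\delta^{-2/(4+q)}$. For (c), where $q=0$, take $K_*=M\asymp\delta^{-1/2}$. This second choice attains $\delta^{1/2}$ in both models at once. ∎

**Scope:** The lower bounds concern exact posteriors, so no improvement in sampling can remove them. We make no claim that the priors of Theorem 2 can be sampled rapidly. The question in [1] of attaining the power $1/2$ with feasible computation is not settled here.

The risks bounded below are the time averages through which [1] controls its averaged estimators. We do not bound those averaged estimators from below. Theorem 2(b) is not asserted for the mean square risk of the posterior mean.

The gain is fixed in the theorems. Since (1) is nonincreasing in $\beta$ and $R^{rand}\ge R^{\log}$, the lower bounds on these two regrets persist at every smaller gain. A gain that grows with $N$ is different, because the posterior then approaches least squares. For the lattice prior with $K=M^2\asymp\delta^{-1/2}$ and $\beta=M$, the final posterior's average loss is within $CK\log d$ of the minimum. By (3), its mean then has risk $O(\delta^{1/2})$.

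**Relation to Earlier Work:** The model, the three regrets and the resolvability method are those of [1]. The powers $1/3$ for Kullback risk and $1/4$ for general responses are developed there and in McDonald's thesis [3], and the sampling theory is in [2]. We claim no novelty for the refinement (4), which to our recollection also appears in [3]. What is added here is the lower bounds over all $\nu$ and all laws of $K$, their transfer to the posterior mean, and the dependence of the power on the outer weights. The routes to the power $1/2$ named in [1] are empirical risk minimization [13] and priors on optimal covers [11]. Theorem 2 reaches it with an explicit product prior.

For series priors, Castillo [14] gives lower bounds for Gaussian posteriors, and Agapiou, Dashti and Helin [15] study $p$-exponential tails. Agapiou and Wang [16] show that Laplace priors improve on Gaussian priors over inhomogeneous Besov classes. Their Gaussian obstruction comes from linearity of the posterior mean, whereas the posteriors here learn their inner weights and are nonlinear in the data. Agapiou, Castillo and Egels [17] use tails of outer weights for adaptation in univariate nets with fixed shifts. Tinsi and Dalalyan [18] give upper bounds for Gaussian priors on shallow nets. Coulson and Wells [19] show that Bayes rules from fixed-scale deep nets fail exact decision-theoretic minimaxity, which is a different question from the rates determined here.
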